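\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\mes}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Ent}{Ent}
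\DeclareMathOperator{\dive}{div}
\DeclareMathOperator*{\argmin}{argmin}

\title{Finite mean field games: slowly vanishing entropy\\ and convergence to a Hartree ground state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hadikhanloo and Silva approximate a first order Mean Field Game (MFG), whose Lagrangian grows like $|v|^q$, by finite MFGs with an entropy penalization of size $\epsilon$. We ask what these games converge to when $\epsilon$ vanishes more slowly than their theorem requires, assuming $\dx=O(\dt)$. If $\epsilon/\dt$ stays bounded, the limits are first order MFGs with an explicit effective Lagrangian. In particular, the logarithmic factor in the known condition for the convergence of equilibria can be removed. If $\epsilon/\dt\to\infty$ and the Lagrangian is even and asymptotically homogeneous, the players freeze when $q>2$ and solve a quadratic first order MFG when $q=2$. When $q<2$ there is a second critical scale, $\epsilon\asymp\dt^{(2-q)/(2+q)}$. Suppose that the running coupling is strictly monotone, vaguely continuous and zero at infinity, and that the terminal cost has uniformly bounded approximate minimizers. Then, at this scale, the densities converge in $L^1_{\rm loc}$ of space-time to the square of the ground state of a Hartree equation. A fraction of the players, which can be any number in $[0,1]$, escapes to infinity, and the time-rescaled trajectories of the others converge to the ground state diffusion.
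\end{abstract}

\section{Introduction}
The theory of Mean Field Games (MFGs), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describes Nash equilibria of dynamic games played by a continuum of small agents. In a first order MFG the agents move deterministically, and an equilibrium can be seen as a probability measure on curves, carried by those that are optimal against its own time marginals.

Hadikhanloo and Silva \cite{HS} approximate such equilibria by {\it finite MFGs}, the games with finitely many states and times of Gomes, Mohr and Souza \cite{GMS}. The players jump on a grid with steps $\dx$ and $\dt$, and their cost is perturbed by $\epsilon$ times the negative entropy of each transition. This term makes the best response unique, which is used in \cite{HS} to prove that fictitious play converges. For a convex Lagrangian $\ell$ growing like $|v|^q$, the limit points of the finite equilibria are shown to solve the continuous game provided that
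\begin{equation}\label{known}
\dx/\dt\to0\qquad\text{and}\qquad \epsilon\,|\log\dx|/\dt\to0.
\end{equation}
The method has since been extended to control-affine dynamics \cite{GS} and to state constraints \cite{GMiS}. The latter work still requires $\epsilon/\dt$, multiplied by the logarithm of the number of states, to vanish.

In this article we ask which problem the games of \cite{HS} approximate when $\epsilon$ tends to zero too slowly for \eqref{known} to hold. We always suppose that $\dx/\dt$ is bounded. When $\epsilon/\dt\to\infty$, we also suppose that $\ell$ is even and asymptotically homogeneous. The answer has two parts.

The first one concerns the regimes in which the limit is still deterministic. Theorem \ref{first_order} shows that, if $\epsilon/\dt$ and $\dx/\dt$ have finite limits, one obtains a first order MFG with an explicit effective Lagrangian. It is the convex envelope of $\ell$ when both limits are zero. Thus the logarithm in \eqref{known} is not needed for the convergence of equilibria. If $\epsilon/\dt\to\infty$, the effective Lagrangian is quadratic when $q=2$, and nobody moves when $q>2$.

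The second part, which contains our main result, concerns the case $q<2$ and $\epsilon/\dt\to\infty$. Here a new scale $\epsilon_c:=\dt^{(2-q)/(2+q)}$ appears. Let the running coupling $f$ be monotone, continuous for the vague topology and zero at infinity, and let the terminal cost have uniformly bounded approximate minimizers (see {\bf(H3)} below). No potential structure is required. When $\epsilon/\epsilon_c$ has a finite positive limit, the limit problem is the Hartree equation
\begin{equation}\label{hartree}
-\frac{\hbar^2}{2}\dive(\Sigma\nabla\psi)+f(x,\psi^2)\psi=E\psi\ \text{ in }\R^d,\qquad \psi\ge0,\qquad \|\psi\|_{L^2}\le1,\qquad E\big(1-\|\psi\|_{L^2}^2\big)=0.
\end{equation}
Here $\hbar^2=\lim\epsilon^{1+2/q}\dt^{1-2/q}$, the matrix $\Sigma$ depends only on the behaviour of $\ell$ at infinity, and $E\le0$ is the bottom of the spectrum of the Schr\"odinger operator on the left. If $f$ is strictly monotone, or if $E<0$, Theorem \ref{main} states that the densities of the players converge to $\psi^2$ in $L^1_{\rm loc}([0,T]\times\R^d)$. Theorem \ref{paths} identifies their motion on the time scale $\epsilon$ as the diffusion that Nelson \cite{Ne} associates with $\psi$. Hence a discretization of a deterministic game, all of whose parameters tend to zero, converges to a stationary game of second order, which forgets the initial distribution and may lose mass. Under the assumptions above, with $f$ strictly monotone for the static and Hartree limits, the picture is as follows.
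\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l}
growth & entropy parameter & limit\\ \hline
$q>1$ & $\epsilon=O(\dt)$ & first order MFG with an effective Lagrangian\\
$q>2$ & $\dt\ll\epsilon\ll1$ & the players do not move\\
$q=2$ & $\dt\ll\epsilon\ll1$ & first order MFG with Lagrangian $\frac12\Sigma^{-1}v\cdot v$\\
$q<2$ & $\dt\ll\epsilon\ll\epsilon_c$ & static game with cost $f$\\
$q<2$ & $\epsilon\asymp\epsilon_c$ & Hartree equation \eqref{hartree}\\
$q<2$ & $\epsilon_c\ll\epsilon\ll1$ & all the players escape to infinity
\end{tabular}
\end{center}
We deduce in Corollary \ref{sharp} that, for $q\ne2$, $\dx/\dt\to0$ and $\ell$ convex, even and asymptotically homogeneous, the scheme has the intended limit for all data if and only if $\epsilon=o(\dt)$.

Let us indicate the closest earlier work and the origin of our tools. Entropy penalized schemes for Hamilton--Jacobi equations were studied by Gomes and Valdinoci \cite{GV}, and the Gibbs form of their optimal policies is classical (see also \cite{To}). Second order potential MFGs are written as entropy minimization problems in \cite{BCDN}. The effective Lagrangian is a Cram\'er transform, as in Mogulskii's theorem \cite{Mo} and in L\'eonard's work on the Schr\"odinger problem \cite{Le}, and Section \ref{sec3} is an application of the weak convergence method of Dupuis and Ellis \cite{DE}. The link between stationary quadratic MFGs and Hartree equations was noticed in \cite{LL}; see \cite{CC} for ground states of MFGs in $\R^d$, and \cite{BBL} for the relaxed mass constraint in atomic models. The closest result to Theorem \ref{main} is the long time limit of monotone second order MFGs on the torus \cite{CLLP}, in which the noise is part of the model and no mass can be lost. Our proof combines ideas of Donsker and Varadhan \cite{DV}, a discrete form of the identity that extracts the Fisher information from the entropy of a diffusion (see \cite{CGP}), a compactness argument in the spirit of \cite{BBM}, and Minty's trick \cite{Mi}. We are not aware of earlier work on the scale $\epsilon_c$, or on a limit of the form \eqref{hartree} for these games.

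Section \ref{sec2} describes the finite games and rewrites them in terms of a random walk. Section \ref{sec3} treats the deterministic limits. Section \ref{sec4} is devoted to the case $q<2$ and ends with the optimality of the condition $\epsilon=o(\dt)$.

\section{The entropy penalized finite Mean Field Game problem}\label{sec2}
Fix $T>0$ and $q\in(1,\infty)$, and set $q':=q/(q-1)$. Let $\Gamma:=C([0,T];\R^d)$ and $e_t(\gamma):=\gamma(t)$. The space $\mes_1(\R^d)$ of probability measures with finite first moment carries the Wasserstein distance $d_1$. The data of the game are $\ell:\R^d\to\R$, $f,g:\R^d\times\mes_1(\R^d)\to\R$ and $m_0\in\mes(\R^d)$. The discretization is given by positive integers $N_n^s$, $N_n^t$ and numbers $\epsilon_n>0$. We set
$$
\dx_n:=\frac1{N^s_n},\qquad \dt_n:=\frac T{N^t_n},\qquad \kappa_n:=\frac{\dx_n}{\dt_n},\qquad \lambda_n:=\frac{\epsilon_n}{\dt_n},
$$
and we abbreviate $N:=N_n^t$ and $t_k:=k\dt_n$. The following assumption is in force in the whole article.\medskip\\
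{\bf(H1)} (i) The function $\ell$ is continuous and $\underline\ell|v|^q-C_\ell\le\ell(v)\le\overline\ell|v|^q+C_\ell$ for some $\underline\ell,\overline\ell,C_\ell>0$.\\
(ii) The functions $f$ and $g$ are continuous, bounded, and Lipschitz in $x$ uniformly in the measure.\\
(iii) The support of $m_0$ is compact.\\
(iv) We have $N_n^t\to\infty$ and $\epsilon_n\to0$, and the sequence $(\kappa_n)$ is bounded.\medskip

Statements involving $n$ are meant for $n$ large, and $c$, $C$ denote positive constants independent of $n$.

\begin{definition}
Let $L:\R^d\to\R$ be convex, with the growth in {\bf(H1)}{\rm(i)}. A measure $\xi\in\mes(\Gamma)$ is a MFG equilibrium with Lagrangian $L$ if $m(t):=e_t\sharp\xi$ defines an element of $C([0,T];\mes_1(\R^d))$ with $m(0)=m_0$, and $\xi$-almost every $\gamma$ minimizes
$$
\int_0^T\big[L(\dot\gamma(t))+f(\gamma(t),m(t))\big]\dd t+g(\gamma(T),m(T))
$$
among the curves in $W^{1,q}([0,T];\R^d)$ with the same initial point.
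\end{definition}

Let $\G_n:=\dx_n\Z^d$ and $\St_n:=\{x\in\G_n\,:\,|x|_\infty\le N_n^s\}$. For $x\in\R^d$, let $[x]_n\in\G_n$ be defined by $x-[x]_n\in[-\dx_n/2,\dx_n/2)^d$, and let $M_{n,0}$ be the image of $m_0$ under $[\cdot]_n$. The finite MFG of \cite[Section 4]{HS} is the system, for $x,y\in\St_n$ and $0\le k<N$,
\begin{equation}\label{finite}
\begin{split}
&U_n(x,t_k)=\min_{p\in\mes(\St_n)}\sum_{z\in\St_n}p(z)\Big[\dt_n\ell\Big(\frac{z-x}{\dt_n}\Big)+\epsilon_n\log p(z)+U_n(z,t_{k+1})\Big]+\dt_nf(x,M_n(t_k)),\\
&M_n(y,t_{k+1})=\sum_{z\in\St_n}M_n(z,t_k)\hat P_n(z,y,t_k),\qquad M_n(0)=M_{n,0},\qquad U_n(x,T)=g(x,M_n(T)),
\end{split}
\end{equation}
where $\hat P_n(x,\cdot,t_k)$ is the minimizer in the first line. It has a solution (see \cite{GMS} and \cite[Remark 2.1]{HS}), and for each $n$ we fix an arbitrary one. We denote by $\xi_n\in\mes(\Gamma)$ the law of the piecewise affine interpolation of the Markov chain with initial law $M_{n,0}$ and kernels $\hat P_n$, and we set $M_n(t):=e_t\sharp\xi_n$ for all $t\in[0,T]$.

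We will compare this chain with a random walk. Let $\Gamma_n$ be the countable set of curves with $\gamma(t_k)\in\G_n$ that have a constant velocity $v_k\in\kappa_n\Z^d$ on each interval $(t_k,t_{k+1})$. Let $\mathcal Z_n$ be the set of $\zeta\in\mes(\Gamma_n)$ with $e_0\sharp\zeta=M_{n,0}$. The {\it reference walk} is the element $R_n$ of $\mathcal Z_n$ under which $\gamma(0),v_0,\dots,v_{N-1}$ are independent and each $v_k$ has law
$$
\rho_n(v):=Z_n^{-1}e^{-\ell(v)/\lambda_n},\qquad v\in\kappa_n\Z^d,
$$
where $Z_n$ is the normalizing constant. Writing $\Ent(\cdot\,|\,\cdot)$ for the relative entropy, we define
$$
\A_n(\zeta):=\epsilon_n\Ent(\zeta\,|\,R_n),\qquad \Phi_n(\gamma):=\dt_n\sum_{k=0}^{N-1}f(\gamma(t_k),M_n(t_k))+g(\gamma(T),M_n(T)).
$$
We use the standard properties of the relative entropy (see \cite{DE}). It is jointly convex and lower semicontinuous, it does not increase under measurable maps, and
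\begin{equation}\label{entineq}
\E_\zeta(F)\le\Ent(\zeta\,|\,R)+\log\E_R(e^F)
\end{equation}
whenever $F$ is nonnegative or $\zeta$-integrable. Moreover, if $\zeta\in\mathcal Z_n$ and $\zeta_k$ is the conditional law of $v_k$ given $\gamma|_{[0,t_k]}$, the chain rule reads
\begin{equation}\label{chain}
\A_n(\zeta)=\epsilon_n\sum_{k=0}^{N-1}\E_\zeta\big(\Ent(\zeta_k\,|\,\rho_n)\big).
\end{equation}

\begin{lemma}\label{moment}
Set $a_0:=\underline\ell/2$. Then
\begin{equation}\label{expmoment}
\lambda_n\log\sum_ve^{a_0|v|^q/\lambda_n}\rho_n(v)\le C(1+\lambda_n),
\end{equation}
and $\E_\zeta\big(\int_0^T|\dot\gamma|^q\dd t\big)\le C(1+\lambda_n+\A_n(\zeta))$ for every $\zeta\in\mathcal Z_n$.
\end{lemma}
\begin{proof}
Let $\vartheta(s):=\sum_{i\in\Z^d}e^{-s|i|^q}$. Comparison with an integral shows that $\vartheta(s)/(1+s^{-d/q})$ lies between two positive constants for all $s>0$. Hence the sum in \eqref{expmoment} is at most
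$$
e^{2C_\ell/\lambda_n}\,\frac{\vartheta(a_0\kappa_n^q/\lambda_n)}{\vartheta(\overline\ell\kappa_n^q/\lambda_n)}\le Ce^{2C_\ell/\lambda_n},
$$
which proves \eqref{expmoment}. Since $N\epsilon_n=T\lambda_n$, independence gives
\begin{equation}\label{exppath}
\epsilon_n\log\E_{R_n}\exp\Big(\frac{a_0}{\epsilon_n}\int_0^T|\dot\gamma|^q\dd t\Big)\le C(1+\lambda_n).
\end{equation}
The last assertion follows from \eqref{exppath} and \eqref{entineq}.
\end{proof}

\begin{lemma}\label{gibbs}
As $n\to\infty$,
$$
\A_n(\xi_n)+\E_{\xi_n}(\Phi_n)\le\inf_{\zeta\in\mathcal Z_n}\big\{\A_n(\zeta)+\E_\zeta(\Phi_n)\big\}+o(1).
$$
In particular, $\A_n(\xi_n)\le C$.
\end{lemma}
\begin{proof}
The minimizer in \eqref{finite} satisfies
$$
-\epsilon_n\log\hat P_n(x,y,t_k)=\dt_n\ell\Big(\frac{y-x}{\dt_n}\Big)+\dt_nf(x,M_n(t_k))+U_n(y,t_{k+1})-U_n(x,t_k).
$$
Let $O_n$ be the set of curves with $\gamma(t_k)\in\St_n$ for all $k$, and let a superscript $x$ denote conditioning on $\gamma(0)=x$. Summing the identity above along a curve, we see that $\xi_n^x$ is proportional to $\mathbf 1_{O_n}e^{-\Phi_n/\epsilon_n}R_n^x$. Therefore,
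$$
\A_n(\xi_n)+\E_{\xi_n}(\Phi_n)=-\epsilon_n\sum_xM_{n,0}(x)\log\E_{R_n^x}\big(\mathbf 1_{O_n}e^{-\Phi_n/\epsilon_n}\big).
$$
By \eqref{entineq}, the infimum in the statement is at least the same expression without $\mathbf 1_{O_n}$. A curve that starts in the support of $M_{n,0}$ and is not in $O_n$ satisfies $\int_0^T|\dot\gamma|^q\dd t\ge c(N_n^s)^q\ge cN^q$. Since $\lambda_n=o(N)$, estimate \eqref{exppath} and Markov's inequality give $\epsilon_n\log R_n^x(O_n^c)\to-\infty$, uniformly for $x$ in that support. As $|\Phi_n|\le C$, the ratio of the expectations with and without $\mathbf 1_{O_n}$ tends to $1$ uniformly. This proves the inequality, and the choice $\zeta=R_n$ gives the bound on $\A_n(\xi_n)$.
\end{proof}

\begin{remark}
The logarithm in \eqref{known} comes from bounding the entropy of each transition by $\log|\St_n|$. In the formulation above, the part of the cost that may diverge is the constant $-N\epsilon_n\log Z_n$. It shifts $U_n(\cdot,0)$ but has no effect on the choices of the players.
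\end{remark}

\section{First order limits of the finite MFG system}\label{sec3}
In this section we deal with the regimes in which the fluctuations of the reference walk disappear in the limit. The limit game is then determined by the convex functions
$$
H_n(p):=\lambda_n\log\sum_ve^{p\cdot v/\lambda_n}\rho_n(v),\qquad L_n:=H_n^*,
$$
where $H^*(v):=\sup_p\{p\cdot v-H(p)\}$ denotes the Legendre transform.

\subsection{The effective Lagrangian}
Let $\mathcal L_0$ be the Lebesgue measure and, for $\kappa>0$, let $\mathcal L_\kappa$ be $\kappa^d$ times the counting measure on $\kappa\Z^d$. For $\kappa\ge0$ and $\lambda>0$ we set
$$
H_{\lambda,\kappa}(p):=\lambda\log\int e^{(p\cdot v-\ell(v))/\lambda}\dd\mathcal L_\kappa(v),\qquad H_{0,\kappa}(p):=\max_{v\in\operatorname{supp}\mathcal L_\kappa}\{p\cdot v-\ell(v)\}.
$$
For $\lambda,\kappa\ge0$, the {\it effective Lagrangian} is $\ell_{\lambda,\kappa}:=H_{\lambda,\kappa}^*$. Note that $\ell_{0,0}$ is the convex envelope of $\ell$, and that $H_{0,\kappa}$ is piecewise affine if $\kappa>0$.

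When $\lambda_n\to\infty$, the reference walk only sees large velocities, and we need the following assumption.\medskip\\
{\bf(H2)} The function $\ell$ is even, and $s^{-q}\ell(sv)$ converges locally uniformly to some $\ell_\infty(v)$ as $s\to+\infty$.\medskip

Under {\bf(H2)}, we denote by $\Sigma$ the covariance matrix of the probability density proportional to $e^{-\ell_\infty}$. It is positive definite. If $\lambda_n\to\infty$, we set
$$
\sigma_n:=\dt_n\lambda_n^{1/q}=\epsilon_n^{1/q}\dt_n^{1/q'}\to0,\qquad r_n:=\dx_n/\sigma_n=\kappa_n\lambda_n^{-1/q}\to0.
$$
Let $\omega_n$ be the law of $w:=\lambda_n^{-1/q}v$ when $v$ has law $\rho_n$, so that a step of the reference walk equals $\sigma_nw$. This law is symmetric and, by {\bf(H1)}(i),
\begin{equation}\label{omega}
c\,r_n^d\,e^{-\overline\ell|w|^q}\le\omega_n(w)\le C\,r_n^d\,e^{-\underline\ell|w|^q}\qquad\forall\;w\in r_n\Z^d.
\end{equation}
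By {\bf(H2)} and the convergence of Riemann sums, its covariance matrix $\Sigma_n$ tends to $\Sigma$.

We consider three cases:
\begin{itemize}
\item[(a)] $(\lambda_n,\kappa_n)\to(\lambda,\kappa)\in[0,\infty)^2$. We then set $H:=H_{\lambda,\kappa}-H_{\lambda,\kappa}(0)$.
\item[(b)] $\lambda_n\to\infty$, $q=2$ and {\bf(H2)} holds. We then set $H(p):=\frac12\Sigma p\cdot p$.
\item[(c)] $\lambda_n\to\infty$, $q>2$ and {\bf(H2)} holds. We then set $H:=0$.
\end{itemize}
In each case we write $L:=H^*$.

\begin{lemma}\label{hamiltonians}
In cases {\rm(a)--(c)}, we have $H_n(p)\le C(1+|p|^{q'})$ and $H_n\to H$ locally uniformly. In cases {\rm(a)} and {\rm(b)}, $L$ has the growth in {\bf(H1)}{\rm(i)} and $L_n\to L$ locally uniformly.
\end{lemma}
\begin{proof}
By convexity, pointwise convergence of $H_n$ implies locally uniform convergence.

In case (a), the bound follows from Young's inequality $p\cdot v\le a_0|v|^q+C|p|^{q'}$ and \eqref{expmoment}. Since $H_n=H_{\lambda_n,\kappa_n}-H_{\lambda_n,\kappa_n}(0)$, we have to show that $H_{\lambda_n,\kappa_n}(p)\to H_{\lambda,\kappa}(p)$. Set $\phi(v):=p\cdot v-\ell(v)\le C-c|v|^q$. The measures $\mathcal L_{\kappa_n}$ converge vaguely to $\mathcal L_\kappa$ and give uniformly bounded mass to unit balls. This settles the case $\lambda>0$. If $\lambda=0$, the upper bound follows from
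$$
H_{\lambda_n,\kappa_n}(p)\le(1-\lambda_n)\max_{\kappa_n\Z^d}\phi+\lambda_n\log\int e^\phi\dd\mathcal L_{\kappa_n}\longrightarrow H_{0,\kappa}(p).
$$
The lower bound is obtained by integrating only over a small ball around a maximizer of $\phi$ in $\operatorname{supp}\mathcal L_\kappa$.

In cases (b) and (c), we have $H_n(p)=\lambda_n\Lambda_n(\lambda_n^{-1/q'}p)$ with $\Lambda_n(z):=\log\sum_we^{z\cdot w}\omega_n(w)$. By \eqref{omega} and symmetry, $\Lambda_n(z)\le C(1+|z|^{q'})$ for all $z$, and $\Lambda_n(z)=\frac12\Sigma_nz\cdot z+O(|z|^3)$ for $|z|\le1$, uniformly in $n$. As $q'\le2$, it follows that $\Lambda_n(z)\le C|z|^{q'}$, and hence $H_n(p)\le C|p|^{q'}$. Moreover, $H_n(p)=\frac12\lambda_n^{2/q-1}\Sigma_np\cdot p+o(1)\to H(p)$.

Finally, in cases (a) and (b) we have $H(p)\ge c|p|^{q'}-C$. This is clear in case (b). In case (a), any cube of half-side $1+\kappa$ has $\mathcal L_\kappa$-measure at least $1$. Restricting to the one centered at $v$ gives $H(p)\ge p\cdot v-C(1+|p|+|v|^q)$, and it remains to optimize in $v$. The growth of $L$ follows. Since $H$ is superlinear and the convex functions $H_n$ converge to it locally uniformly, the maximizers defining $L_n(v)$ remain bounded for bounded $v$. Thus $L_n\to L$ locally uniformly.
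\end{proof}

\subsection{Convergence of the equilibria}
Let $\zeta\in\mathcal Z_n$ satisfy $\A_n(\zeta)<\infty$. We denote by $\bar v_k$ the mean of $\zeta_k$, and by $\bar\gamma$ the random curve that starts at $\gamma(0)$ and has velocity $\bar v_k$ on $(t_k,t_{k+1})$.

\begin{lemma}\label{drift}
With $\bar q:=\min\{q,2\}$, we have
$$
\E_\zeta\Big(\int_0^TL_n(\dot{\bar\gamma})\dd t\Big)\le\A_n(\zeta),\qquad \E_\zeta\big(\|\gamma-\bar\gamma\|_\infty^{\bar q}\big)\le C\dt_n^{\bar q-1}\big(1+\lambda_n+\A_n(\zeta)\big).
$$
In cases {\rm(a)--(c)}, the last quantity tends to zero along any sequence with $\A_n(\zeta_n)\le C$.
\end{lemma}
\begin{proof}
By \eqref{entineq}, $p\cdot\bar v_k-H_n(p)\le\lambda_n\Ent(\zeta_k\,|\,\rho_n)$ for every $p$. Taking the supremum in $p$ and using \eqref{chain} gives the first estimate. The sequence $\gamma(t_k)-\bar\gamma(t_k)$ is a martingale. Since $1<\bar q\le2$, the Burkholder--Davis--Gundy inequality gives
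$$
\E_\zeta\big(\|\gamma-\bar\gamma\|^{\bar q}_\infty\big)\le C\,\E_\zeta\Big[\Big(\sum_k\dt_n^2|v_k-\bar v_k|^2\Big)^{\bar q/2}\Big]\le C\dt_n^{\bar q}\sum_k\E_\zeta(|v_k|^{\bar q}).
$$
The second estimate now follows from $|v|^{\bar q}\le1+|v|^q$ and Lemma \ref{moment}. For the last assertion, $(\lambda_n)$ is bounded in case (a), whereas $\dt_n^{\bar q-1}\lambda_n=\epsilon_n$ in cases (b) and (c).
\end{proof}

\begin{proposition}\label{compact}
In cases {\rm(a)--(c)}, the sequence $(\xi_n)$ is relatively compact for the narrow topology. If $\xi_n\to\xi^*$ along a subsequence then, along that subsequence, $M_n\to m:=e_{(\cdot)}\sharp\xi^*$ in $C([0,T];\mes_1(\R^d))$. Moreover, $\xi^*$ is carried by $W^{1,q}([0,T];\R^d)$ and
\begin{equation}\label{liminf1}
\E_{\xi^*}\Big(\int_0^TL(\dot\gamma)\dd t\Big)\le\liminf_{n\to\infty}\A_n(\xi_n).
\end{equation}
\end{proposition}
\begin{proof}
Lemma \ref{hamiltonians} gives $L_n(v)\ge c|v|^q-C$. By Lemmas \ref{gibbs} and \ref{drift}, we get $\E_{\xi_n}(\int_0^T|\dot{\bar\gamma}|^q\dd t)\le C$ and $\E_{\xi_n}(\|\gamma-\bar\gamma\|_\infty^{\bar q})\to0$. Bounded subsets of $W^{1,q}$ are relatively compact in $\Gamma$. Hence the laws of $\bar\gamma$ are tight, and $(\xi_n)$ has the same convergent subsequences and the same limits. As $\E_{\xi_n}(\|\gamma\|_\infty^{\bar q})\le C$, the convergence also holds for the $1$-Wasserstein distance on $\mes(\Gamma)$, which implies that of $M_n$.

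For $K>0$, the function $L^K(v):=\max_{|p|\le K}\{p\cdot v-H(p)\}$ is convex and nonnegative, and $L^K\le L_n+o(1)$ uniformly on $\R^d$. For $\eta>0$, the functional $\int_0^T[L^K(\dot\gamma)+\eta|\dot\gamma|^q]\dd t$, extended by $+\infty$ outside $W^{1,q}$, is lower semicontinuous on $\Gamma$. By Lemma \ref{drift}, its integral with respect to $\xi^*$ is at most $\liminf_n\A_n(\xi_n)+C\eta$. We conclude by letting $\eta\to0$ and $K\to\infty$.
\end{proof}

\begin{theorem}\label{first_order}
Assume {\bf(H1)}. In each of the following situations $(\xi_n)$ is relatively compact, and every limit point $\xi^*$ has the stated property.\smallskip\\
{\rm(a)} If $\epsilon_n/\dt_n\to\lambda\in[0,\infty)$ and $\dx_n/\dt_n\to\kappa$, then $\xi^*$ is a MFG equilibrium with Lagrangian $\ell_{\lambda,\kappa}$.\smallskip\\
{\rm(b)} If $\epsilon_n/\dt_n\to\infty$, $q=2$ and {\bf(H2)} holds, then $\xi^*$ is a MFG equilibrium with Lagrangian $\frac12\Sigma^{-1}v\cdot v$.\smallskip\\
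{\rm(c)} If $\epsilon_n/\dt_n\to\infty$, $q>2$ and {\bf(H2)} holds, then $\xi^*$ is carried by constant curves.
\end{theorem}
\begin{proof}
Compactness was proved in Proposition \ref{compact}, and we work along a subsequence converging to $\xi^*$. Clearly, $e_0\sharp\xi^*=m_0$. In case (c) we have $L=+\infty$ outside the origin, so the claim follows from \eqref{liminf1}.

In cases (a) and (b), $L$ is the announced Lagrangian up to an additive constant. Set $\Phi(\gamma):=\int_0^Tf(\gamma(t),m(t))\dd t+g(\gamma(T),m(T))$. The functions $\Phi_n$ are uniformly bounded, and $\Phi_n(\gamma_n)\to\Phi(\gamma)$ whenever $\gamma_n\to\gamma$ in $\Gamma$. Thus $\E_{\zeta_n}(\Phi_n)\to\E_\zeta(\Phi)$ whenever $\zeta_n\to\zeta$ narrowly. For $x\in\R^d$ and $\alpha\in L^q((0,T);\R^d)$ define
$$
J(x,\alpha):=\int_0^TL(\alpha)\dd t+\Phi\Big(x+\int_0^\cdot\alpha\dd t\Big),\qquad u(x):=\inf_\alpha J(x,\alpha).
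$$
The function $J$ is continuous in $\alpha$, and Lipschitz in $x$ uniformly in $\alpha$. Given $\eta>0$, we can therefore find a Borel map $x\mapsto\alpha^x\in C([0,T];\R^d)$, with finitely many values, such that $J(x,\alpha^x)\le u(x)+\eta$ on the support of $m_0$.

Since $\rho_n$ charges every point of $\kappa_n\Z^d$, the smooth function $H_n$ is superlinear, and each $a\in\R^d$ equals $\nabla H_n(p)$ for some $p$. The probability $\rho_n^a(v):=e^{(p\cdot v-H_n(p))/\lambda_n}\rho_n(v)$ has mean $a$ and satisfies $\lambda_n\Ent(\rho_n^a\,|\,\rho_n)=L_n(a)$. Define $\zeta_n\in\mathcal Z_n$ as follows: draw $x$ with law $m_0$, start at $[x]_n$, and use independent velocities with laws $\rho_n^{\alpha^x(t_k)}$. By convexity of the entropy and Lemma \ref{hamiltonians},
$$
\limsup_{n\to\infty}\A_n(\zeta_n)\le\int\!\!\int_0^TL(\alpha^x)\dd t\dd m_0(x).
$$
Lemma \ref{drift}, applied separately to each of the finitely many controls, shows that $\zeta_n$ converges to the image of $m_0$ under $x\mapsto x+\int_0^\cdot\alpha^x\dd t$. Hence Lemma \ref{gibbs} and \eqref{liminf1} give
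$$
\E_{\xi^*}\big(J(\gamma(0),\dot\gamma)\big)\le\int J(x,\alpha^x)\dd m_0(x)\le\E_{\xi^*}\big(u(\gamma(0))\big)+\eta.
$$
As $\eta$ is arbitrary, $J(\gamma(0),\dot\gamma)=u(\gamma(0))$ for $\xi^*$-almost every $\gamma$.
\end{proof}

\section{Hartree ground states as limits of finite MFGs}\label{sec4}
We turn to the remaining regime. Until Corollary \ref{sharp}, we suppose that {\bf(H1)} and {\bf(H2)} hold, that $q<2$ and that $\lambda_n\to\infty$. During a time $\epsilon_n$, the reference walk makes about $\lambda_n$ steps of size $\sigma_n$. This leads us to define $\hbar_n>0$ by
$$
\hbar_n^2:=\lambda_n\sigma_n^2=\epsilon_n^{1+2/q}\dt_n^{1-2/q}.
$$
Equivalently, $\epsilon_n=\hbar_n^{2q/(2+q)}\dt_n^{(2-q)/(2+q)}$. In particular,
\begin{equation}\label{epslog}
\epsilon_n\log N=o(1+\hbar_n^2).
\end{equation}

Since players may escape to infinity, we work in the set $\M$ of nonnegative measures on $\R^d$ with mass at most $1$. We endow it with the vague topology, defined by the continuous functions that vanish at infinity, for which it is compact and metrizable. We write $\la\phi,\mu\ra:=\int\phi\dd\mu$ and $f(\mu):=f(\cdot,\mu)$, and we identify absolutely continuous measures with their densities. For $\mu\in\M$ we set
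$$
\D(\mu):=\frac12\int_{\R^d}\Sigma\nabla\psi\cdot\nabla\psi\dd x\quad\text{if }\mu=\psi^2\text{ with }0\le\psi\in H^1(\R^d),\qquad \D(\mu):=+\infty\quad\text{otherwise}.
$$
This functional is convex \cite[Theorem 7.8]{LiLo}, and lower semicontinuous by Rellich's theorem. It vanishes only at $\mu=0$. When $(\hbar_n)$ is bounded we will use the following assumption.\medskip\\
{\bf(H3)} (i) The function $f$ extends continuously to $\R^d\times\M$. For each $\mu\in\M$ we have $f(x,\mu)\to0$ as $|x|\to\infty$, and
\begin{equation}\label{monotone}
\la f(\mu)-f(\nu),\mu-\nu\ra\ge0\qquad\forall\;\mu,\nu\in\M.
\end{equation}
(ii) For every $\eta>0$ there is $R>0$ such that $\min_{|x|\le R}g(x,m)\le\inf_{x\in\R^d}g(x,m)+\eta$ for all $m\in\mes_1(\R^d)$.\medskip

Since $\mes_1(\R^d)$ is dense in $\M$, the extension of $f$ is bounded and uniformly Lipschitz in $x$. We call $f$ {\it strictly monotone} if \eqref{monotone} is strict for $\mu\ne\nu$. Given $\hbar\in[0,\infty)$, the limit problem is to find $\bar m\in\M$ such that
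\begin{equation}\label{stat}
\bar m\in\argmin_{\mu\in\M}\big\{\hbar^2\D(\mu)+\la f(\bar m),\mu\ra\big\},\tag{MFG$_\hbar$}
\end{equation}
with the convention that $\hbar^2\D\equiv0$ if $\hbar=0$.

\begin{remark}\label{meaning}
(i) Assumption {\bf(H3)}(i) holds for $f(x,\mu)=V(x)+(W*\mu)(x)$ if $V$ and $W$ are Lipschitz and vanish at infinity, and the even part of $W$ is positive definite. The odd part is arbitrary, so the game need not be potential. If the even part is a Gaussian, $f$ is strictly monotone. Assumption {\bf(H3)}(ii) holds, for instance, if $g$ does not depend on $m$.\smallskip\\
(ii) For $\hbar=0$, \eqref{stat} is the static game in which each player either picks a point $x$ and pays $f(x,\bar m)$, or leaves and pays nothing.\smallskip\\
(iii) Let $\hbar>0$, and let $E$ be the bottom of the spectrum of $\mathcal H:=-\frac{\hbar^2}2\dive(\Sigma\nabla\,\cdot)+f(\cdot,\bar m)$. Since the potential vanishes at infinity, $E\le0$, and so the infimum in \eqref{stat} equals $E$. The cost of $\mu=\psi^2$ is $\la\mathcal H\psi,\psi\ra\ge E\|\psi\|^2_{L^2}\ge E$. Thus $\bar m=\psi^2$, with $0\le\psi\in H^1(\R^d)$, solves \eqref{stat} if and only if $\psi$ solves \eqref{hartree}. If $E<0$, the minimizer in \eqref{stat} is unique, because ground states are simple \cite[Theorem 11.8]{LiLo}. If $\psi\not\equiv0$, elliptic regularity and the strong maximum principle show that $\psi$ is $C^2$ and positive. Then $u:=-\log\psi$ and $\bar m$ solve the ergodic second order MFG system
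$$
-\frac{\hbar^2}2\dive(\Sigma\nabla u)+\frac{\hbar^2}2\Sigma\nabla u\cdot\nabla u+E=f(x,\bar m),\qquad \frac12\dive(\Sigma\nabla\bar m)+\dive(\bar m\,\Sigma\nabla u)=0.
$$
\end{remark}

\subsection{A lower bound for the entropy}
Let $\pi_n(z):=\omega_n(z/\sigma_n)$, $z\in\G_n$, be the law of one step of the reference walk. For $M\in\mes(\G_n)$ we define
$$
\D_n(M):=\frac1{2\sigma_n^2}\Big(1-\big\|\pi_n*\sqrt M\big\|^2_{\ell^2(\G_n)}\Big)\ge0,\qquad \psi_M(x):=\big(\dx_n^{-d}M([x]_n)\big)^{1/2}\quad(x\in\R^d).
$$
Thus $\psi_M^2$ is the piecewise constant probability density associated with $M$. Our first estimate shows that the entropy controls $\D_n$ of the individual time marginals. This is what allows us to work without any information on the time regularity of $M_n$.

\begin{lemma}\label{fisher}
We have
$$
\hbar_n^2\,\dt_n\sum_{k=1}^{N-1}\D_n(M_n(t_k))\le\A_n(\xi_n)+C\epsilon_n\log N.
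$$
\end{lemma}
\begin{proof}
Let $\Pi_k$ be the law of $(\gamma(t_k),\gamma(t_{k+1}))$ under $\xi_n$, which has finite support. Set $\phi_k:=\sqrt{M_n(t_k)}$ and $\mathcal E_k:=\sum_xM_n(x,t_k)\log M_n(x,t_k)$. Since $\xi_n$ is Markov, \eqref{chain} gives $\A_n(\xi_n)=\epsilon_n\sum_{k=0}^{N-1}I_k$, where
\begin{equation}\label{Ik}
I_k:=\sum_{x,y}\Pi_k(x,y)\log\frac{\Pi_k(x,y)}{\phi_k(x)^2\,\pi_n(y-x)}\ge0.
\end{equation}
Replacing one factor $\phi_k(x)$ by $\phi_{k+1}(y)$, we get
$$
I_k=\frac{\mathcal E_{k+1}-\mathcal E_k}2+\sum_{x,y}\Pi_k(x,y)\log\frac{\Pi_k(x,y)}{\phi_k(x)\pi_n(y-x)\phi_{k+1}(y)}.
$$
By Jensen's inequality, the Cauchy--Schwarz inequality and $-\log s\ge(1-s^2)/2$, the last sum is at least
$$
-\log\la\pi_n*\phi_k,\phi_{k+1}\ra_{\ell^2}\ge-\log\|\pi_n*\phi_k\|_{\ell^2}\ge\sigma_n^2\D_n(M_n(t_k)).
$$
We sum over $1\le k\le N-1$ and use $I_0\ge0$ and $\epsilon_n\sigma_n^2=\hbar_n^2\dt_n$. This yields
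$$
\A_n(\xi_n)\ge\hbar_n^2\dt_n\sum_{k=1}^{N-1}\D_n(M_n(t_k))+\frac{\epsilon_n}2\big(I_0-\mathcal E_1+\mathcal E_N\big).
$$
It remains to bound the last term. By \eqref{omega} we have $\pi_n*M_{n,0}\le Cr_n^d$, and hence
$$
I_0\ge\Ent(M_n(t_1)\,|\,\pi_n*M_{n,0})\ge\mathcal E_1-d\log r_n-C.
$$
Lemmas \ref{moment} and \ref{gibbs} give $\E_{\xi_n}|\gamma(T)|\le C\lambda_n$. The entropy of $M_n(T)$ relative to the probability on $\G_n$ proportional to $e^{-|x|/\lambda_n}$ is nonnegative, so
$$
\mathcal E_N\ge-\lambda_n^{-1}\E_{\xi_n}|\gamma(T)|-\log\sum_{x\in\G_n}e^{-|x|/\lambda_n}\ge-C-d\log(\lambda_n/\dx_n).
$$
The space step cancels when we add these two bounds, and we obtain $I_0-\mathcal E_1+\mathcal E_N\ge-C-d\log(\lambda_n/\sigma_n)$. Since $\lambda_n/\sigma_n\le\dt_n^{-2}$, the lemma is proved.
\end{proof}

\begin{lemma}\label{gamma}
{\rm(i)} For all $M\in\mes(\G_n)$ and $z\in\R^d$, we have $\|\psi_M(\cdot+z)-\psi_M\|_{L^2}^2\le C(|z|+\sigma_n)^2\D_n(M)$.\smallskip\\
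{\rm(ii)} If $\mu_n\in\mes(\G_n)$ and $\mu_n\to\mu$ in $\M$ along a subsequence, then $\D(\mu)\le\liminf\D_n(\mu_n)$ along that subsequence.
\end{lemma}
\begin{proof}
(i) Set $e(z):=\|\psi_M(\cdot+z)-\psi_M\|_{L^2}^2$. Expanding the square in the definition of $\D_n$ and using the symmetry of $\pi_n$, we find
\begin{equation}\label{Dn}
4\sigma_n^2\D_n(M)=\sum_{y\in\G_n}(\pi_n*\pi_n)(y)\,e(y).
\end{equation}
The set $B_n:=\{y\in\G_n:|y|_\infty\le\sigma_n\}$ has at least $r_n^{-d}$ points, and \eqref{omega} gives $\pi_n*\pi_n\ge cr_n^d$ on $B_n+B_n$. Since $\sqrt e$ is subadditive, $e(z)\le2e(y)+2e(z-y)$. Averaging over $y\in B_n$ and using \eqref{Dn}, we obtain $e(z)\le C\sigma_n^2\D_n(M)$ for $z\in B_n$. Any $z\in\G_n$ is a sum of at most $C(1+|z|/\sigma_n)$ elements of $B_n$, which proves the estimate on $\G_n$. As $\psi_M$ is piecewise constant, for any other $z$ the value $e(z)$ is a convex combination of the values of $e$ at the vertices of the cell of $\G_n$ containing $z$. The estimate follows.

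(ii) We may suppose that $\D_n(\mu_n)$ has a finite limit and that $\psi_n:=\psi_{\mu_n}$ converges weakly in $L^2$ to some $\psi\ge0$. Let $\chi_\eta$ be a mollifier supported in the ball of radius $\eta$. By (i), $\|\chi_\eta*\psi_n-\psi_n\|_{L^2}\le C(\eta+\sigma_n)$, while $\chi_\eta*\psi_n\to\chi_\eta*\psi$ locally uniformly. Hence $\psi_n\to\psi$ in $L^2_{\rm loc}$, and $\mu=\psi^2$. By \eqref{Dn} and Plancherel's identity,
$$
\D_n(\mu_n)=\int_{\R^d}b_n(p)|\hat\psi_n(p)|^2\dd p,\qquad b_n(p):=\frac1{2\sigma_n^2}\sum_y(\pi_n*\pi_n)(y)\big(1-\cos(p\cdot y)\big)\ge0.
$$
By Taylor's formula and \eqref{omega}, $b_n(p)\to\frac12\Sigma p\cdot p$ locally uniformly. We restrict the integral to a ball, use weak lower semicontinuity, and let the radius tend to infinity.
\end{proof}

\subsection{An upper bound for the entropy}
We now build a competitor in Lemma \ref{gibbs} that keeps a prescribed distribution most of the time. The next lemma shows that this distribution can be reached exactly at a negligible cost.

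\begin{lemma}\label{kernel}
For every integer $K\ge1$ and every $z\in\G_n$, the $K$-fold convolution of $\pi_n$ satisfies
$$
\log\frac{r_n^d}{\pi_n^{*K}(z)}\le C\Big(\log(2K)+\frac{|z|^2}{K\sigma_n^2}\Big).
$$
\end{lemma}
\begin{proof}
We first construct, for each $a\in\R^d$, a probability $\omega^a$ on $r_n\Z^d$ with mean $a$, variance at most $C$, and $\Ent(\omega^a\,|\,\omega_n)\le C|a|^2$. If $|a|\ge1$, we write $a$ as a convex combination of the vertices $b$ of its cell in $r_n\Z^d$, and take the same combination of the uniform laws on $\{w\in r_n\Z^d:|w-b|_\infty\le1\}$. Its weights are at most $r_n^d$, so \eqref{omega} bounds its entropy by $C(1+|a|^q)\le C|a|^2$. If $0<|a|<1$, we take $\omega^a:=(1-|a|)\omega_n+|a|\,\omega^{a/|a|}$. Then $|\omega^a/\omega_n-1|\le C|a|$, and the entropy is at most $\sum_w(\omega^a/\omega_n-1)^2\omega_n\le C|a|^2$. Finally, $\omega^0:=\omega_n$.

Set $Y_K:=z/\sigma_n$. For $j=K,\dots,2$, let $a_j:=Y_j/j$, draw $w_j$ with conditional law $\omega^{a_j}$, and set $Y_{j-1}:=Y_j-w_j$. Finish with $w_1:=a_1:=Y_1$. Since
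$$
a_{j-1}=a_j-\frac{w_j-a_j}{j-1},
$$
the sequence $a_K,\dots,a_1$ is a martingale, and $\E|a_j|^2\le|a_K|^2+C/j$. By the chain rule and \eqref{omega}, the entropy of the law of $(w_K,\dots,w_1)$ relative to $\omega_n^{\otimes K}$ is at most
$$
C\sum_{j=2}^K\E|a_j|^2-\E\log\omega_n(a_1)\le-d\log r_n+C\big(\log(2K)+K|a_K|^2\big).
$$
This law is carried by the event $\{\sigma_n\sum_jw_j=z\}$, so its entropy is at least $-\log\pi_n^{*K}(z)$.
\end{proof}

\begin{proposition}\label{upper}
Suppose that {\bf(H3)} holds and that $\hbar_n\to\hbar\in[0,\infty)$. Then, for every $\mu\in\M$,
\begin{equation}\label{vi}
\limsup_{n\to\infty}\Big\{\A_n(\xi_n)+\dt_n\sum_{k=1}^{N-1}\big\la f(M_n(t_k)),M_n(t_k)-\mu\big\ra\Big\}\le T\hbar^2\D(\mu).
\end{equation}
\end{proposition}
\begin{proof}
Suppose first that $\mu=\varphi^2$, with $0\le\varphi\in C_c^\infty(\R^d)$ and $\|\varphi\|_{L^2}=1$. For $x,y\in\G_n$ define
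$$
P_n(x,y):=\frac{\pi_n(y-x)\varphi(y)}{(\pi_n*\varphi)(x)},\qquad \mu_n(x):=\frac{\varphi(x)\,(\pi_n*\varphi)(x)}{\la\varphi,\pi_n*\varphi\ra_{\ell^2}}.
$$
As $\pi_n$ is symmetric, $P_n$ is a transition kernel and is reversible with respect to the probability $\mu_n$. By Taylor's formula, $\pi_n*\varphi=\varphi+\frac{\sigma_n^2}2\dive(\Sigma\nabla\varphi)+o(\sigma_n^2)$ uniformly. Hence $\mu_n\to\mu$ narrowly and $\mu_n\le C\dx_n^d\le Cr_n^d$. Using the invariance of $\mu_n$ and $\log s\le s-1$, we bound the entropy of one step by
\begin{equation}\label{step}
\sum_{x,y}\mu_n(x)P_n(x,y)\log\frac{P_n(x,y)}{\pi_n(y-x)}=\sum_x\mu_n(x)\log\frac{\varphi(x)}{(\pi_n*\varphi)(x)}\le\frac{\la\varphi,\varphi\ra_{\ell^2}}{\la\varphi,\pi_n*\varphi\ra_{\ell^2}}-1=\sigma_n^2\big(\D(\mu)+o(1)\big).
\end{equation}

Fix $\eta>0$. By {\bf(H3)}(ii), there is a bounded sequence $(y_n)$ with $g(y_n,M_n(T))\le\inf g(\cdot,M_n(T))+\eta$. Let $\nu_n$ be the uniform law on $\{y\in\G_n:|y-[y_n]_n|_\infty\le\sigma_n\}$, so that $\nu_n\le r_n^d$. Since $q<2$ and $\lambda_n\to\infty$, we can choose integers $K_n\ge1$ such that
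\begin{equation}\label{Kn}
K_n\dt_n\to0\qquad\text{and}\qquad\frac{\epsilon_n}{K_n\sigma_n^2}=\frac{\lambda_n^{1-2/q}}{K_n\dt_n}\to0.
\end{equation}
We define $\zeta_n\in\mathcal Z_n$ in three stages. The player first draws a target with law $\mu_n$, independently of the initial position, and follows the reference walk conditioned to be at the target after $K_n$ steps. The player then makes $N-2K_n$ steps with the kernel $P_n$. The last $K_n$ steps are like the first ones, with a new independent target of law $\nu_n$.

Given its starting point $x$, the first stage has entropy $\Ent(\mu_n\,|\,\pi_n^{*K_n}(\cdot-x))$, and the same holds for the third stage with $\nu_n$ in place of $\mu_n$. Starting points and targets lie in a bounded set. By Lemma \ref{kernel}, these two stages contribute at most $C\epsilon_n(\log N+1/(K_n\sigma_n^2))$ to $\A_n(\zeta_n)$, which tends to zero by \eqref{epslog} and \eqref{Kn}. Since $N\epsilon_n\sigma_n^2=T\hbar_n^2$, estimate \eqref{step} gives
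$$
\A_n(\zeta_n)\le T\hbar^2\D(\mu)+o(1).
$$
The marginal of $\zeta_n$ is $\mu_n$ at the times $t_k$ with $K_n\le k\le N-K_n$, and $\nu_n$ at time $T$. By {\bf(H1)}(ii) and the choice of $y_n$, it follows that
$$
\E_{\zeta_n}(\Phi_n)-\E_{\xi_n}(\Phi_n)\le\dt_n\sum_{k=1}^{N-1}\big\la f(M_n(t_k)),\mu-M_n(t_k)\big\ra+\eta+o(1).
$$
We obtain \eqref{vi} by applying Lemma \ref{gibbs} and letting $\eta\to0$.

To treat a general $\mu$, note that \eqref{vi} passes from a sequence $(\mu^j)$ to $\mu$ provided that
\begin{equation}\label{approx}
\sup_{\nu\in\M}|\la f(\nu),\mu^j-\mu\ra|\to0\qquad\text{and}\qquad\limsup_{j\to\infty}\hbar^2\D(\mu^j)\le\hbar^2\D(\mu).
\end{equation}
Let $\mu=\varphi^2$ with $0\le\varphi\in C_c^\infty$ and $\|\varphi\|_{L^2}<1$. Choose $0\le\varphi_i\in C_c^\infty$ with $\|\varphi_i\|_{L^2}^2=1-\|\varphi\|_{L^2}^2$ and $\|\nabla\varphi_i\|_{L^2}\to0$, whose supports go to infinity and are disjoint from each other and from that of $\varphi$. By {\bf(H3)}(i), the functions $\nu\mapsto\la f(\nu),\varphi_i^2\ra$ are continuous on $\M$, uniformly bounded, and tend to zero pointwise. Hence they tend to zero weakly in $C(\M)$. By Mazur's lemma, suitable finite convex combinations of them, with weights $(c_i^j)_{i\ge j}$, tend to zero uniformly as $j\to\infty$. The probability densities $\mu^j:=\big(\varphi+\sum_i(c_i^j)^{1/2}\varphi_i\big)^2$ satisfy \eqref{approx}, so \eqref{vi} holds for $\mu$.

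Finally, let $\mu\in\M$ be arbitrary. If $\hbar>0$, we may suppose that $\mu=\psi^2$ with $\psi\in H^1$, and we approximate $\psi$ in $H^1$ by functions $0\le\varphi\in C^\infty_c$ with $\|\varphi\|_{L^2}\le1$. If $\hbar=0$, we approximate $\mu$ narrowly by the squares of such functions. In both cases \eqref{approx} holds, because the functions $f(\nu)$ are uniformly bounded and uniformly Lipschitz.
\end{proof}

\subsection{Convergence of the distributions and of the trajectories}
We say that $(M_n)$ {\it converges in mean} to $\bar m\in\M$ if
\begin{equation}\label{mean}
\dt_n\sum_{k=0}^{N-1}\big|\la\phi,M_n(t_k)-\bar m\ra\big|\to0\qquad\forall\;\phi\in C_c(\R^d).
\end{equation}
Combining the two bounds on the entropy, we obtain our main result.

\begin{theorem}\label{main}
Assume {\bf(H1)} and {\bf(H2)} with $1<q<2$. Suppose that $\epsilon_n/\dt_n\to\infty$ and that $\epsilon_n^{1+2/q}\dt_n^{1-2/q}\to\hbar^2$, where $\hbar\in[0,\infty]$.\smallskip\\
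{\rm(i)} If $\hbar=\infty$, then $(M_n)$ converges in mean to the zero measure.\smallskip\\
{\rm(ii)} If $\hbar<\infty$ and {\bf(H3)} holds, then \eqref{stat} has a solution $\bar m$. Suppose moreover that
\begin{equation}\label{nondeg}
f\text{ is strictly monotone,}\qquad\text{or}\qquad\hbar>0\text{ and }E<0,
\end{equation}
with $E$ as in Remark {\rm\ref{meaning}(iii)}. Then $\bar m$ is the only solution, $(M_n)$ converges in mean to $\bar m$, and $\A_n(\xi_n)\to T\hbar^2\D(\bar m)$.\smallskip\\
{\rm(iii)} If $0<\hbar<\infty$ and {\bf(H3)} and \eqref{nondeg} hold, then $\bar m=\psi^2$, where $\psi$ solves \eqref{hartree}, and for every ball $B$
$$
\dt_n\sum_{k=0}^{N-1}\int_B\Big|\frac{M_n([x]_n,t_k)}{\dx_n^d}-\psi(x)^2\Big|\dd x\to0.
$$
If $\|\psi\|_{L^2}=1$, and in particular if $E<0$, this also holds with $B=\R^d$.
\end{theorem}
\begin{proof}
Let $\Theta_n:=\frac1{N-1}\sum_{k=1}^{N-1}\delta_{M_n(t_k)}$, an element of the compact space $\mes(\M)$. Property \eqref{mean} is equivalent to $\Theta_n\to\delta_{\bar m}$. It is enough to identify the limits along an arbitrary subsequence such that $\Theta_n\to\Theta$ and $\A_n(\xi_n)\to TA$, for some $\Theta\in\mes(\M)$ and $A\in[0,\infty)$. By Skorokhod's representation theorem, Lemma \ref{gamma}(ii) and Fatou's lemma,
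\begin{equation}\label{fatou}
\int\D\dd\Theta\le\liminf_{n\to\infty}\int\D_n\dd\Theta_n.
\end{equation}
If $\hbar=\infty$, the right hand side is zero by Lemma \ref{fisher} and \eqref{epslog}. Then $\Theta$ is the Dirac mass at the zero measure, which proves (i).

Let us prove (ii). Lemma \ref{fisher}, \eqref{epslog} and \eqref{fatou} give
\begin{equation}\label{lowerA}
\int\hbar^2\D\dd\Theta\le A,
\end{equation}
an inequality that is trivial for $\hbar=0$. For fixed $\mu$, the bounded function $\nu\mapsto\la f(\nu),\nu-\mu\ra$ is lower semicontinuous on $\M$. Indeed, if $\nu_j\to\nu$, then \eqref{monotone} gives
$$
\la f(\nu_j),\nu_j-\mu\ra\ge\la f(\nu),\nu_j-\nu\ra+\la f(\nu_j),\nu-\mu\ra.
$$
The first term on the right tends to zero because $f(\nu)$ vanishes at infinity, and the second one tends to $\la f(\nu),\nu-\mu\ra$ by dominated convergence. Hence Proposition \ref{upper} yields
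\begin{equation}\label{upperA}
A+\int\la f(\nu),\nu-\mu\ra\dd\Theta(\nu)\le\hbar^2\D(\mu)\qquad\forall\;\mu\in\M.
\end{equation}

Let $\tilde m:=\int\nu\dd\Theta(\nu)$. By Jensen's inequality and \eqref{lowerA}, $\hbar^2\D(\tilde m)\le A<\infty$. Together with \eqref{monotone} and \eqref{upperA}, this gives
$$
\hbar^2\D(\tilde m)+\la f(\mu),\tilde m-\mu\ra\le\hbar^2\D(\mu)\qquad\forall\;\mu\in\M.
$$
We apply this inequality to $\mu_s:=(1-s)\tilde m+s\mu$, use the convexity of $\D$ and divide by $s$, to get $\hbar^2\D(\tilde m)+\la f(\mu_s),\tilde m-\mu\ra\le\hbar^2\D(\mu)$. Letting $s\downarrow0$ shows that $\tilde m$ solves \eqref{stat}.

Now let $\bar m$ be a solution for which \eqref{nondeg} holds, and set
\begin{align*}
G(\nu)&:=\hbar^2\D(\nu)-\hbar^2\D(\bar m)+\la f(\nu),\nu-\bar m\ra\\
&\phantom{:}=\big[\hbar^2\D(\nu)-\hbar^2\D(\bar m)+\la f(\bar m),\nu-\bar m\ra\big]+\la f(\nu)-f(\bar m),\nu-\bar m\ra.
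\end{align*}
Both terms in the second line are nonnegative. By \eqref{nondeg} and Remark \ref{meaning}(iii), one of them is positive whenever $\nu\ne\bar m$. Every solution $\nu$ of \eqref{stat} satisfies $G(\nu)\le0$, so $\bar m$ is the only one. By \eqref{lowerA} and \eqref{upperA} with $\mu=\bar m$, we have $\int G\dd\Theta\le0$, and hence $\Theta=\delta_{\bar m}$. The same two inequalities then give $A=\hbar^2\D(\bar m)$.

It remains to prove (iii). Equation \eqref{hartree} follows from Remark \ref{meaning}(iii). Set $\varrho_k:=\psi^2_{M_n(t_k)}$ and let $\chi_\eta$ be a mollifier as above. Since $\hbar>0$, Lemma \ref{fisher} gives $\dt_n\sum_{k=1}^{N-1}\D_n(M_n(t_k))\le C$. By Lemma \ref{gamma}(i) and the Cauchy--Schwarz inequality,
$$
\dt_n\sum_{k=1}^{N-1}\|\chi_\eta*\varrho_k-\varrho_k\|_{L^1}\le C(\eta+\sigma_n).
$$
For fixed $\eta$, \eqref{mean} and dominated convergence give $\dt_n\sum_k\|\chi_\eta*(\varrho_k-\psi^2)\|_{L^1(B)}\to0$. The term $k=0$ in the statement is at most $2\dt_n$. We conclude by letting $n\to\infty$ and then $\eta\to0$. If $\psi^2$ has mass one, we use in addition that $\|\varrho_k-\psi^2\|_{L^1}\le2\|\varrho_k-\psi^2\|_{L^1(B)}+2\int_{B^c}\psi^2\dd x$.
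\end{proof}

The convergence of the entropy also determines the motion of the players near a typical time. Let $\gamma$ have law $\xi_n$, and continue it after time $T$ by the reference walk. Let $\tau$ be independent of $\gamma$ and uniform on $\{t_0,\dots,t_{N-1}\}$. Given $S>0$, we define a random element of $\Omega:=C([0,S];\R^d)$ by
$$
X_n(s):=\gamma(\tau+\epsilon_ns).
$$

\begin{theorem}\label{paths}
Under the assumptions of Theorem {\rm\ref{main}(iii)}, suppose that $\psi\not\equiv0$. Let $X^x$ solve
\begin{equation}\label{nelson}
\mathrm dX(s)=\hbar^2\,\Sigma\nabla\log\psi(X(s))\dd s+\hbar\,\Sigma^{1/2}\dd B(s),\qquad X(0)=x,
\end{equation}
where $B$ is a standard Brownian motion. Then, for all $\phi\in C_c(\R^d)$ and all bounded continuous $\Psi:\Omega\to\R$,
$$
\E\big[\phi(X_n(0))\Psi(X_n)\big]\to\int_{\R^d}\phi(x)\,\E\big[\Psi(X^x)\big]\,\psi(x)^2\dd x.
$$
\end{theorem}
\begin{proof}
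Let $\hat\R^d:=\R^d\cup\{\infty\}$ be the one point compactification, and set $\hat m:=\bar m+(1-\bar m(\R^d))\delta_\infty$. By \eqref{mean}, the law $\bar M_n$ of $X_n(0)$ converges narrowly on $\hat\R^d$ to $\hat m$. Let $\W_n$ be the law of $s\mapsto\gamma(\epsilon_ns)-\gamma(0)$ under $R_n$. Since $\lambda_n\sigma_n^2\Sigma_n\to\hbar^2\Sigma$ and the fourth moments of $\omega_n$ are bounded, Donsker's theorem for triangular arrays shows that $\W_n$ converges to the law $\W$ of $\hbar\Sigma^{1/2}B$.

Let $Q_n$ be the law of $(X_n(0),X_n-X_n(0))$ on $\hat\R^d\times\Omega$. Recall \eqref{Ik}, and set $I_j:=0$ for $j\ge N$. The curve $X_n$ involves $\lceil S\lambda_n\rceil$ steps of the chain. By convexity, the chain rule and Theorem \ref{main}(ii),
$$
\Ent(Q_n\,|\,\bar M_n\otimes\W_n)\le\frac1N\sum_{k=0}^{N-1}\ \sum_{j=k}^{k+\lceil S\lambda_n\rceil-1}I_j\le\frac{\lceil S\lambda_n\rceil}{T\lambda_n}\A_n(\xi_n)\to S\hbar^2\D(\bar m).
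$$
By \eqref{entineq}, a bounded entropy relative to a tight sequence implies tightness. Thus $(Q_n)$ is tight, and each limit point $Q$ satisfies
\begin{equation}\label{entQ}
\Ent(Q\,|\,\hat m\otimes\W)\le S\hbar^2\D(\bar m).
\end{equation}
For $s\in[0,S]$, the law of $X_n(\lfloor s\lambda_n\rfloor/\lambda_n)$ differs from $\bar M_n$ by $O(\lambda_n/N)=O(\epsilon_n)$ in total variation. Denoting by $(x,b)$ the points of $\hat\R^d\times\Omega$, we deduce that $x+b(s)$ has law $\hat m$ under $Q$ for every $s$.

For $x\in\R^d$ define
$$
F_0(x,b):=\log\psi(x+b(S))-\log\psi(x),\qquad F(x,b):=F_0(x,b)-\int_0^S\big[f(x+b(s),\bar m)-E\big]\dd s,
$$
and set $F_0=F=0$ for $x=\infty$. By \eqref{hartree} and the Feynman--Kac formula, $e^{F(x,\cdot)}\W$ is a probability for each $x$. For $x\in\R^d$, It\^o's formula and Girsanov's theorem show that under this probability $x+b$ solves \eqref{nelson}. Since the drift is locally Lipschitz, $X^x$ is well defined and has the same law. Therefore, it suffices to prove that $Q=e^F(\hat m\otimes\W)$.

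As $F-F_0$ is bounded, \eqref{entineq} and \eqref{entQ} show that $F_0^+$ is $Q$-integrable. Let $F_j$ be defined like $F_0$, with $\log\psi$ truncated at the levels $\pm j$. Then $\E_Q(F_j)=0$, because $x$ and $x+b(S)$ have the same law, and $F_j^\pm\uparrow F_0^\pm$ as $j\to\infty$. Hence $F_0$ is $Q$-integrable with mean zero. Multiplying \eqref{hartree} by $\psi$ and integrating, we get
$$
\E_Q(F)=-S\int_{\R^d}\big[f(x,\bar m)-E\big]\psi^2\dd x=S\hbar^2\D(\bar m).
$$
By \eqref{entQ}, $\Ent(Q\,|\,e^F(\hat m\otimes\W))=\Ent(Q\,|\,\hat m\otimes\W)-\E_Q(F)\le0$, so the two measures coincide.
\end{proof}

\begin{remark}\label{loss}
Any fraction of the population can be lost. Fix $\hbar\in(0,\infty)$, let $W(x):=e^{-|x|^2}$, and let $\psi_0$ be the positive multiple of $(1+|x|^2)^{-d/2}$ with $\|\psi_0\|_{L^2}=1$. The potential $V_0:=\frac{\hbar^2}2\dive(\Sigma\nabla\psi_0)/\psi_0$ is Lipschitz and vanishes at infinity. For $\varphi\in C_c^\infty$,
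$$
\int\Big(\frac{\hbar^2}2\Sigma\nabla\varphi\cdot\nabla\varphi+V_0\varphi^2\Big)\dd x=\frac{\hbar^2}2\int\psi_0^2\,\Sigma\nabla\frac\varphi{\psi_0}\cdot\nabla\frac\varphi{\psi_0}\dd x\ge0,
$$
so $\psi_0$ is a ground state for $V_0$ with energy zero. For $\beta\ge1$, the coupling $f(x,\mu):=V_0(x)+W*(\beta\mu-\psi_0^2)(x)$ is strictly monotone, and $\bar m=\psi_0^2/\beta$ solves \eqref{stat}. Thus a fraction $1-1/\beta$ of the players escapes, whatever $m_0$ is. For $f(x,\mu):=W*\mu(x)$, the solution is $\bar m=0$ for every $\hbar\in[0,\infty)$. Finally, for $f:=V_0$, all the measures $\theta\psi_0^2$ with $\theta\in[0,1]$ solve \eqref{stat}, so uniqueness can fail without \eqref{nondeg}.
\end{remark}

We conclude by returning to the original purpose of the scheme, and we drop the standing assumptions of this section. Let $\ell$ be convex. We call the discretization {\it consistent} if, for all $f$, $g$, $m_0$ as in {\bf(H1)} and all choices of solutions of \eqref{finite}, the sequence $(\xi_n)$ is relatively compact and its limit points are MFG equilibria with Lagrangian $\ell$.

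\begin{corollary}\label{sharp}
Assume {\bf(H1)}{\rm(i)} and {\rm(iv)}, with $\ell$ convex and $\dx_n/\dt_n\to0$. If $\epsilon_n/\dt_n\to0$, the discretization is consistent. The converse is true if $q\ne2$ and {\bf(H2)} holds.
\end{corollary}
\begin{proof}
The first assertion is Theorem \ref{first_order}(a), since $\ell_{0,0}=\ell$. For the converse, suppose that the discretization is consistent and that $\lambda_n\to\lambda\in(0,\infty]$ along a subsequence.

If $\lambda=\infty$ and $q<2$, we may also suppose that $\hbar_n$ has a limit in $[0,\infty]$. Take $f(x,\mu)=W*\mu(x)$ as in Remark \ref{loss}, and $g=0$. By Theorem \ref{main}, $(M_n)$ converges in mean to zero, which contradicts the tightness of $(\xi_n)$.

Otherwise we are in case (a) or (c) of Section \ref{sec3}, and $H$ is smooth. Given $p\in\R^d$ and $R>0$, take $f=0$, $m_0=\delta_0$, and let $g(x)$ be $-p\cdot x$ truncated at the levels $\pm R$. By Theorem \ref{first_order} and Jensen's inequality, the limit curves end at minimizers of $y\mapsto TL(y/T)+g(y)$. These lie in a ball independent of $R$, because $|g(y)|\le|p||y|$. For $R$ large, $g$ is linear near this ball, and so the only minimizer is $T\nabla H(p)$. By consistency, this point also minimizes $y\mapsto T\ell(y/T)+g(y)$, which gives $\nabla H(p)\in\partial\ell^*(p)$. As $p$ is arbitrary, $H-\ell^*$ is constant. This is impossible in case (c), where $H=0$.

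In case (a), the log-concave probability densities $\varrho_p(v):=\exp([p\cdot v-\ell(v)-H_{\lambda,0}(p)]/\lambda)$ then all have the same maximum, and their covariance matrices are $\lambda D^2H(p)$. For a log-concave density $\varrho$ on $\R^d$, the quantity $\|\varrho\|_\infty^2\det\operatorname{Cov}(\varrho)$ lies between two positive constants depending only on $d$ (see \cite[Theorem 5.14]{LV}). Hence $c\le\det D^2H\le C$, and the image of the ball $\{|p|\le R\}$ under the bijection $\nabla H$ of $\R^d$ has volume of order $R^d$. On the other hand, the convexity and the growth of $H$ imply that $|\nabla H(p)|$ is of order $|p|^{q'-1}$ for large $|p|$. The same volume is thus of order $R^{d(q'-1)}$ as $R\to\infty$. This forces $q=2$, a contradiction.
\end{proof}

\begin{remark}
The restriction $q\ne2$ cannot be dropped. If $\ell(v)=|v|^2/2$, then $\Sigma$ is the identity and $\ell_{\lambda,0}-\ell$ is constant for every $\lambda$. Applying Theorem \ref{first_order} to subsequences, we see that, when $\dx_n/\dt_n\to0$, this discretization is consistent for every sequence $\epsilon_n\to0$.
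\end{remark}

\end{document}
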